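# MINIMAX REGRET IN ONLINE LINEAR PROGRAMMING: POLYNOMIAL STRATEGY POOLS AND THE PARETO DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levina, Levin, McGill and Nediak showed that, over $T$ linear programs with unknown cost vectors, the aggregating algorithm has regret at most $(k-1/2)\ln(T+k)+O(1)$ against fixed solutions, where $k$ is the number of vertices. We improve this theorem in two directions. First, we compete with any pool of strategies that depend polynomially, with degree $q$, on $d$ parameters. We determine the worst-case regret for all $d,q,T$ up to an additive $O(\min\{d,qT\})$; for $T\ge d$ it is $\frac d2\ln(q^2T/d)+O(d)$. Second, for fixed solutions, we find the optimal coefficient of $\ln T$ for every polytope and every set of cost vectors. It is half the dimension of a Pareto frontier.

**Keywords:** Linear programming; online learning; aggregating algorithm; minimax regret.

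## 1. Introduction.

A planner who solves the same linear program every day often learns the true prices only after committing to a plan. Such a planner rarely keeps one solution forever. More often, the plan comes from a rule that blends forecasts or smooths earlier plans, and the rule has a few parameters. One would like to do nearly as well as the parameter values that prove best in hindsight, without a statistical model of the prices.

Levina, Levin, McGill and Nediak [13] modelled this problem as a game in which performance is the geometric mean of the objective values. Their model allows any pool of strategies, but their main theorem concerns fixed solutions. It bounds the *regret*, the logarithm of the ratio between the best product of objective values and the product achieved, by $(k-1/2)\ln(T+k)+B$. Here $T$ is the number of stages, $k$ is the number of vertices of the feasible set $X$, and $B$ is a constant.

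Better bounds for fixed solutions follow from other work. The analysis of exponential weights in [10] replaces $k-1/2$ by $\dim X$. Li and Tseng [14], following [3], sharpen the resulting bound to $\ln\binom{T+\dim X}{\dim X}$. On a simplex, Cover and Ordentlich [8] obtain the coefficient $\frac12\dim X$, which is optimal when all nonnegative cost vectors may occur [15].

Nonlinear parametrizations were studied for portfolios in [1], and general classes of forecasters are treated through entropy bounds in, for example, [11]. The results closest to ours are those of Wu, Heidari, Grama and Szpankowski [20] for two outcomes. They show that Lipschitz classes with $d$ parameters have regret at most about $d\ln T$, and that this coefficient cannot be lowered in general. They obtain $\frac d2\ln T$ when the logarithm of the payoff has a bounded Hessian, a condition that excludes payoffs which vanish.

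In this paper, we obtain the coefficient $d/2$ for all pools that depend polynomially on $d$ parameters from a compact convex set. Objective values may vanish and need not be concave in the parameters, and the constraints may change over time. The bound does not involve the size of the linear program, the coefficients of the polynomials, or the shape of the parameter set. We prove a matching lower bound for every number of parameters, degree and horizon. We also show that the usual mixture over the pool cannot attain this bound with any prior.

We then return to fixed solutions, where the coefficient $\frac12\dim X$ is optimal only for the hardest sets of cost vectors. We identify the optimal coefficient for each instance, and give one prior that attains it for all sets of cost vectors at once.

Our method combines two lines of work. One is the aggregation of strategies, due to Vovk [19] and Cover [7]; as in [20], we modify the strategies before aggregating them. The other is the use of inscribed ellipses in polynomial inequalities [17] and in pluripotential theory [5, 6].

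Section 2 describes the game. Section 3 treats polynomial pools, and Section 4 treats fixed solutions. All proofs are in the Appendix.

## 2. Problem Description.

Let $X=\{\mathbf x\in\mathbb R^n:\mathbf A\mathbf x\le\mathbf b\}$ be nonempty and bounded. Let $\Omega\subseteq\mathbb R^n$ be a set of cost vectors with $\mathbf c^\top\mathbf x\ge0$ for all $\mathbf c\in\Omega$ and $\mathbf x\in X$. As in [13], the objective is maximized, and a Decision Maker (DM) is advised by a Pool of strategies indexed by a set $\Theta$.

**Protocol:** at each stage $t=1,2,\dots$,

1. Pool announces a measurable map $\boldsymbol\xi_t:\Theta\to X$;
2. DM selects $\mathbf x_t\in X$ as a function of everything announced so far;
3. Reality announces $\mathbf c_t\in\Omega$.

The performances of DM and of a strategy $\theta$ are
$$G_T(DM)=\Big(\prod_{t=1}^T\mathbf c_t^\top\mathbf x_t\Big)^{1/T},\qquad G_T(\theta)=\Big(\prod_{t=1}^T\mathbf c_t^\top\boldsymbol\xi_t(\theta)\Big)^{1/T}.$$
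We say that DM *guarantees regret $R$ at horizon $T$* if, in every play,
$$G_T(DM)\ge e^{-R/T}G_T(\theta)\quad\text{for all }\theta\in\Theta. \tag{1}$$

For integers $d,q\ge1$, a pool is *polynomial of type $(d,q)$* if $\Theta\subset\mathbb R^d$ is nonempty, compact and convex, and every coordinate of every $\boldsymbol\xi_t$ is a polynomial of total degree at most $q$. DM knows $\Theta$ and $q$ in advance. The polynomials may be chosen adversarially and may depend on the past or on side information.

**Example 1.** Fixed solutions, $\Theta=X$ and $\boldsymbol\xi_t(\theta)=\theta$, form a pool of type $(\dim X,1)$. For a nonlinear example, suppose that each of $q$ markets has $N$ competing price forecasts. Let $\mathbf y_t(l_1,\dots,l_q)$ solve the linear program at stage $t$ when forecast $l_j$ is used for market $j$. Giving each market a probability vector $\theta^j$ over its forecasts leads to the rule
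$$\boldsymbol\xi_t(\theta)=\sum_{l_1,\dots,l_q}\theta^1_{l_1}\cdots\theta^q_{l_q}\,\mathbf y_t(l_1,\dots,l_q).$$
This pool has type $(q(N-1),q)$. Treating the products as free weights would make it linear, but would raise the number of parameters to $N^q-1$.

We use the aggregating algorithm (AA) with learning rate $1$. It starts from a prior probability measure $\mathsf P_0$ on $\Theta$ and sets
$$\mathbf x_t=\frac{\int\boldsymbol\xi_t(\theta)\,\mathsf P_{t-1}(d\theta)}{\mathsf P_{t-1}(\Theta)},\qquad \mathsf P_t(d\theta)=\mathbf c_t^\top\boldsymbol\xi_t(\theta)\,\mathsf P_{t-1}(d\theta).$$
If the denominator vanishes, $\mathbf x_t$ is any point of $X$. Since $\mathsf P_t(\Theta)=\mathbf c_t^\top\mathbf x_t\,\mathsf P_{t-1}(\Theta)$, we have the standard identity
$$G_T(AA)^T=\int_\Theta G_T(\theta)^T\,\mathsf P_0(d\theta). \tag{2}$$
Our results concern performance, and we make no claim about running time.

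## 3. Analysis for the case of polynomial strategies.

We apply the AA to a new pool. Each of its members is a fixed blend of $2q$ original strategies whose parameters lie on an ellipse in $\Theta$. By an *ellipse* we mean a possibly degenerate curve
$$\gamma(s)=a+ve^{is}+\bar ve^{-is},\qquad a\in\mathbb R^d,\ v\in\mathbb C^d,$$
which we identify with the pair $(a,v)$. Let $\mathcal E$ be the compact set of ellipses with $\gamma(s)\in\Theta$ for all real $s$. The formula also makes sense for complex $s$; in particular, $\gamma(-ir)=a+e^rv+e^{-r}\bar v$.

The first lemma supplies the prior. Its constant does not depend on the degree of the polynomial or on the shape of $\Theta$.

**Lemma 1.** *For every nonempty compact convex $\Theta\subset\mathbb R^d$ there is a probability measure $\sigma$ on $\mathcal E$ such that, for all polynomials $f$, all $u\in\Theta$ and all $r>0$,*
$$|f(u)|\le\coth^d(r/2)\int_{\mathcal E}|f(\gamma(-ir))|\,\sigma(d\gamma). \tag{3}$$

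The second lemma bounds a value at a complex point by a blend of values at real points.

**Lemma 2.** *For $r>0$, the positive numbers*
$$w_j=\frac{\tanh(qr)\,\sinh r}{2q\,(\cosh r-\cos(\pi j/q))},\qquad j=0,\dots,2q-1,$$
*sum to one. Every trigonometric polynomial $h$ of degree at most $q$ that is nonnegative on $\mathbb R$ satisfies*
$$|h(-ir)|\le\cosh(qr)\sum_{j=0}^{2q-1}w_j\,h(\pi j/q). \tag{4}$$

The *smoothed pool* with parameter $r$ is indexed by $\mathcal E$ and recommends
$$\boldsymbol\xi_t^r(\gamma)=\sum_{j=0}^{2q-1}w_j\,\boldsymbol\xi_t\big(\gamma(\pi j/q)\big)\in X.$$

**Theorem 1.** *Consider a polynomial pool of type $(d,q)$. For every $r>0$, the AA applied to the smoothed pool with prior $\sigma$ guarantees, against the original pool and at every horizon $T$, regret*
$$T\ln\cosh(qr)+d\ln\coth(r/2). \tag{5}$$
*In particular, the choice $r=\sqrt{d/T}/q$ guarantees regret*
$$\frac d2\ln\Big(1+\frac{4q^2T}d\Big)+\frac d2. \tag{6}$$
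*Moreover, one strategy that does not know the horizon guarantees, for all $T\ge d$, regret*
$$\frac d2\ln\Big(1+\frac{16q^2T}d\Big)+\frac d2+2\ln\Big(3+\log_4\frac Td\Big). \tag{7}$$

DM always plays an average of the current recommendations, and the proof uses only that $\mathbf c_t^\top\boldsymbol\xi_t\ge0$ on $\Theta$. The theorem therefore remains valid when $\mathbf A$ and $\mathbf b$ change from stage to stage.

The degree may change as well. Using the weights for degree $q_t$ at stage $t$ replaces the first term of (5) by $\sum_t\ln\cosh(q_tr)$. For instance, exponential smoothing of feasible plans, $\boldsymbol\xi_t(\theta)=(1-\theta)\boldsymbol\xi_{t-1}(\theta)+\theta\mathbf y_t$ from a fixed initial plan, has $q_t\le t$. Taking $r=T^{-3/2}$ gives regret $\frac12\ln(1+4T^3)+\frac12$ against the best $\theta\in[0,1]$.

We next show that (5) is close to optimal throughout the range of the parameters. For given $X$, $\Omega$ and $\Theta$, take the infimum of the regrets that DM can guarantee at horizon $T$ against pools of type $(d,q)$. Let $V(d,q,T)$ be the supremum of this quantity over $n$, $X$, $\Omega$ and $\Theta$.

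**Theorem 2.** *For positive integers $d,q,T$, let $m=\min\{d,qT\}$ and*
$$H=\begin{cases}qT\ln\dfrac d{qT},&T\le d/q,\\[2mm] d\ln\dfrac{qT}d,&d/q\le T\le d,\\[2mm] \dfrac d2\ln\dfrac{q^2T}d,&T\ge d.\end{cases}$$
*Then*
$$\max\{H-2m,\ m\ln2\}\le V(d,q,T)\le H+3m.$$
*The lower bound holds even if all recommendations are known in advance.*

The two bounds differ by at most $5m$, and their ratio is less than $9$.

One may ask whether smoothing could be avoided by a better prior on $\Theta$. The next statement shows that it cannot. For $d=1$ and $q=2$, every prior gives at least twice the optimal coefficient of $\ln T$.

**Proposition 1.** *Let $\Theta=[-1,1]$, $X=\{\mathbf x\in\mathbb R^2_+:x_1+x_2=1\}$ and $(1,0)\in\Omega$. For every $T$ and every prior on $\Theta$, there is a pool of type $(1,2)$ such that the AA with learning rate $1$, applied directly to it, guarantees no regret smaller than $\ln(T+1)$.*

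## 4. Analysis for fixed solutions and a given set of costs.

Now let $\Theta=X$ and $\boldsymbol\xi_t(\theta)=\theta$, as in the main theorem of [13]. Assume that some $\mathbf c\in\Omega$ does not vanish identically on $X$. Let $V_T(X,\Omega)$ be the infimum of the regrets that DM can guarantee at horizon $T$, knowing $X$, $\Omega$ and $T$.

Let $\mathbf C$ be a matrix with finitely many rows, each taken from $\Omega$. For a vector $\boldsymbol\lambda$ with positive entries, put
$$F(\mathbf C,\boldsymbol\lambda)=\operatorname{argmax}\{\boldsymbol\lambda^\top\mathbf y:\mathbf y\in\mathbf CX\}.$$
As $\boldsymbol\lambda$ varies, these faces make up the Pareto frontier of the multiobjective linear program whose objectives are the rows of $\mathbf C$. Define the *Pareto dimension*
$$\kappa=\kappa(X,\Omega)=\max_{\mathbf C,\boldsymbol\lambda}\dim F(\mathbf C,\boldsymbol\lambda).$$
Clearly $\kappa\le\dim X\le k-1$.

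Our prior $\mathsf P_0^X$ uses the familiar device of mixing over small subsets. It selects a nonempty set $J$ of vertices of $X$ with probability proportional to $k^{-|J|}$. It then forms their convex combination with Dirichlet$(\frac12,\dots,\frac12)$ weights.

**Theorem 3.** *For every $\Omega$ and $T$, the AA with prior $\mathsf P_0^X$ guarantees regret*
$$\frac\kappa2\ln(T+1)+(\kappa+1)\ln k+\ln4. \tag{8}$$
*Conversely, there is a constant $B(X,\Omega)$ such that $V_T(X,\Omega)\ge\frac\kappa2\ln T-B(X,\Omega)$ for all $T$. Hence*
$$V_T(X,\Omega)=\frac{\kappa(X,\Omega)}2\ln T+O(1).$$

Thus a change of prior makes the algorithm of [13] optimal on every instance, up to a term bounded in $T$. The prior depends on neither $\Omega$ nor $T$.

**Example 2.** Let $\mathbf c_0$ be a nominal cost vector that is positive on $X$, and let $\Omega$ be a ball around it. If the ball is small enough, the optimal face of each of its elements lies in that of $\mathbf c_0$. Taking the rows $\mathbf c_0\pm\varepsilon\mathbf e_l$ with equal weights then shows that $\kappa$ equals the dimension of the nominal optimal face. In this case the coefficient of $\ln T$ is set by the dual degeneracy of the nominal program, whatever its size.

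## Appendix. Proofs.

### Proof of Lemma 1.

We prove an exact integral formula for a smooth penalty function, and then let the penalty enforce the constraint $\gamma\subset\Theta$. The formula is of the weighted Cauchy–Fantappiè type of [2]. The covector $p$ below is modelled on Lempert's dual map [12], and (14) is an identity of Duistermaat–Heckman type [9]. We use no result from these papers.

Throughout, $\langle\cdot\rangle$ is the average over $s\in[0,2\pi]$, and $x\cdot y=\sum_jx_jy_j$ without conjugation.

*Step 1: a family of ellipses.* Call $U:\mathbb R^d\to[0,\infty)$ *admissible* if it is smooth and $\alpha I\preceq\nabla^2U\preceq\beta I$ for some $0<\alpha\le\beta$. Since $\langle|\gamma|^2\rangle=|a|^2+2|v|^2$, the function $(a,v)\mapsto\langle U(\gamma)\rangle$ is strongly convex with bounded Hessian. For $v\in\mathbb C^d$, let $a(v)$ be its minimizer in $a$, and let $\psi(v)$ be the minimum value. Then $\psi$ is convex. By the implicit function theorem, $a$ is smooth with bounded derivative.

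From now on, $\gamma$ is the ellipse $(a(v),v)$ and $y(s)=\nabla U(\gamma(s))$. Optimality of $a(v)$ gives
$$\langle y\rangle=0,\qquad \psi_v:=\partial\psi/\partial v=\langle e^{is}y\rangle.$$
In particular, $\psi$ has bounded Hessian. The measure
$$\nu=\pi^{-d}\det\big(\partial^2\psi/\partial v_j\partial\bar v_l\big)\times(\text{Lebesgue measure on }\mathbb C^d)$$
therefore has a bounded density, which is nonnegative because $\psi$ is convex.

Put $E=\psi_v\cdot v$. This number is real, because $i(E-\bar E)=\langle y\cdot\gamma'\rangle=\langle (U\circ\gamma)'\rangle=0$. Fix $u\in\mathbb R^d$ and let $\phi(s)=y(s)\cdot(\gamma(s)-u)$. Then
$$\langle\phi\rangle=2E,\qquad \phi\ge U(\gamma)-U(u),\qquad E\ge\alpha|v|^2. \tag{9}$$
The first relation uses $\langle y\rangle=0$, and the second is convexity of $U$. The third follows from $2E=\langle(\nabla U(\gamma)-\nabla U(a))\cdot(\gamma-a)\rangle$.

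*Step 2: two identities.* Fix $r>0$ and put
$$\rho=e^r,\qquad z=\gamma(-ir)=a+\rho v+\bar v/\rho,\qquad \chi(s)=\frac{e^{is}}{\rho-e^{is}},\qquad p=\langle\chi y\rangle.$$
Direct calculation gives
$$\chi(s)\,(z-\gamma(s))=e^{is}v-\bar v/\rho. \tag{10}$$
Taking the product with $y(s)$ and averaging, we obtain
$$p\cdot(z-u)=E+\langle\chi\phi\rangle=\langle(\chi+\tfrac12)\phi\rangle.$$
The function $2\operatorname{Re}\chi+1=(\rho^2-1)/|\rho-e^{is}|^2$ has average $1$ and is at least $\tanh(r/2)$. Also, $\phi+U(u)\ge0$ by (9). Hence
$$\operatorname{Re}\,p\cdot(z-u)\ge\tanh(r/2)\,E-\tfrac12U(u). \tag{11}$$

Next, apply the exterior derivative $\mathrm d$ on the space of $v$ to (10), take the product with $y(s)$, and average. This gives
$$p\cdot\mathrm dz=\psi_v\cdot\mathrm dv+\mathrm d\langle\chi\,U(\gamma)\rangle.$$
We differentiate once more. The terms in $\mathrm dv_l\wedge\mathrm dv_j$ cancel by symmetry, leaving
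$$\sum_j\mathrm dp_j\wedge\mathrm dz_j=\sum_{j,l}\frac{\partial^2\psi}{\partial v_j\partial\bar v_l}\,\mathrm d\bar v_l\wedge\mathrm dv_j. \tag{12}$$
The $d$-th exterior power of this form is $d!\,(2\pi i)^d\nu$, which does not depend on $r$.

*Step 3: the integral formula.* We claim that, for every polynomial $f$ and every $\lambda>0$,
$$f(u)=\lambda^d\int_{\mathbb C^d}f(z)\,e^{-\lambda p\cdot(z-u)}\,\nu(dv). \tag{13}$$
By (12), the right side is the integral of the pullback, under $v\mapsto(z,p)$, of the form
$$\frac{\lambda^d}{d!\,(2\pi i)^d}\,f(z)\,e^{-\lambda p\cdot(z-u)}\Big(\sum_j\mathrm dp_j\wedge\mathrm dz_j\Big)^d.$$
This is a holomorphic form of top degree on $\mathbb C^{2d}$, so it is closed.

Consider a smooth homotopy of maps $v\mapsto(z,p)$ with parameter $\tau\in[0,1]$. Suppose that, uniformly in $\tau$,

- the maps and their first derivatives in $(\tau,v)$ are $O(1+|v|)$, and
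- $\operatorname{Re}\,p\cdot(z-u)\ge c|v|^2-C$ for some constants $c>0$ and $C$.

Apply Stokes' theorem on $[0,1]\times\{|v|\le L\}$. The lateral boundary term tends to zero as $L\to\infty$, so the integral is the same at $\tau=0$ and $\tau=1$. We use two such homotopies.

First, replace $U$ by $(1-\tau)U+\tau|x-u|^2/2$. These functions are admissible with common constants. Implicit differentiation of $\langle y\rangle=0$ gives the first condition, and (9) and (11) give the second. At $\tau=1$ we have $a=u$ and $y=ve^{is}+\bar ve^{-is}$. Since $\chi=\sum_{j\ge1}\rho^{-j}e^{ijs}$, it follows that
$$p=\bar v/\rho,\qquad z=u+\rho v+\bar v/\rho.$$

Second, keep this $p$ and take $z=u+\rho v+(1-\tau)\bar v/\rho$. Here $\operatorname{Re}\,p\cdot(z-u)\ge(1-\rho^{-2})|v|^2$. At $\tau=1$ the integral equals
$$(\lambda/\pi)^d\int_{\mathbb C^d}f(u+\rho v)\,e^{-\lambda|v|^2}\,dv=f(u),$$
because nonconstant monomials in $v$ integrate to zero. This proves (13).

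*Step 4: normalization.* Take $f=1$ in (13) and let $r\to\infty$. Then $\chi\to0$ uniformly, so $p\cdot(z-u)\to E$. Dominated convergence, justified by (9) and (11), gives
$$\int e^{-\lambda E}\,\nu(dv)=\lambda^{-d}\qquad(\lambda>0). \tag{14}$$
Thus $e^{-E}\nu$ is a probability measure, under which $E$ has the Gamma$(d,1)$ distribution for every admissible $U$. Let $\sigma_U$ be its image under $v\mapsto(a(v),v)$. With $\lambda=\coth(r/2)$, relations (11) and (13) yield
$$|f(u)|\le\lambda^d\,e^{\lambda U(u)/2}\int|f(\gamma(-ir))|\,\sigma_U(d\gamma). \tag{15}$$

*Step 5: the limit.* Let $D(x)$ be the squared distance from $x$ to $\Theta$. It is convex and has a Lipschitz gradient. Let $D_N$ be its convolution with a smooth, even probability density supported in the ball of radius $1/N$, and put
$$U_N(x)=ND_N(x)+|x|^2/N.$$
Then $U_N$ is admissible, $U_N\ge ND$ by Jensen's inequality, and $U_N\to0$ uniformly on $\Theta$. For $u\in\Theta$, (9) gives
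$$N\langle D(\gamma)\rangle\le2E+U_N(u). \tag{16}$$

Since $\Theta$ is bounded, (16) implies $|a|^2+2|v|^2=\langle|\gamma|^2\rangle\le C(1+E)$ with $C$ independent of $N$. By Step 4, every moment of $\sigma_{U_N}$ is therefore bounded uniformly in $N$. A subsequence converges weakly to a probability measure $\sigma$, and the integrals of all continuous functions of polynomial growth converge along it.

By (16), $\int\langle D(\gamma)\rangle\,\sigma(d\gamma)=0$, so $\sigma$ is concentrated on $\mathcal E$. The measures $\sigma_{U_N}$ do not depend on $f$, $u$ or $r$. Passing to the limit in (15) proves (3). ∎

### Proof of Lemma 2.

Inequality (4) is a relative of the Duffin–Schaeffer bound for functions of exponential type and of the interpolation formulas in [4]. We give a direct proof.

We have $\sinh r/(\cosh r-\cos s)=\sum_{l\in\mathbb Z}e^{-|l|r}e^{ils}$. Summing over the $2q$ nodes shows that, for $|m|\le q$,
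$$\cosh(qr)\sum_jw_je^{im\pi j/q}=\sinh(qr)\sum_{l\equiv-m\ (\mathrm{mod}\ 2q)}e^{-|l|r}=\cosh\big((q-|m|)r\big). \tag{17}$$
The case $m=0$ gives $\sum_jw_j=1$.

By the Fejér–Riesz theorem, $h(s)=|Q(e^{is})|^2$ for real $s$, where $Q(\zeta)=\sum_{l=0}^qQ_l\zeta^l$. Then $h(-ir)=Q(e^r)\overline{Q(e^{-r})}$, and so
$$|h(-ir)|\le\frac{e^{-qr}|Q(e^r)|^2+e^{qr}|Q(e^{-r})|^2}2=\sum_{l,m}Q_l\bar Q_m\cosh\big((q-l-m)r\big).$$
By (17), the right side of (4) equals $\sum_{l,m}Q_l\bar Q_m\cosh((q-|l-m|)r)$. The difference between these two quadratic forms has the symmetric matrix
$$M_{lm}=2\sinh(lr)\sinh\big((q-m)r\big)\qquad(l\le m).$$

Its last row and column vanish. For $l,m<q$ we can write $M_{lm}=2\beta_l\beta_m\min\{t_l,t_m\}$, where $\beta_l=\sinh((q-l)r)$ and the numbers $t_l=\sinh(lr)/\beta_l$ are nonnegative and increasing. The matrix $(\min\{t_l,t_m\})$ is the Gram matrix of the indicators of the intervals $[0,t_l]$. Hence $M$ is positive semidefinite, and (4) follows. ∎

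### Proof of Theorem 1.

Fix a play, and let $f(\theta)=\prod_{t\le T}\mathbf c_t^\top\boldsymbol\xi_t(\theta)$, which is a polynomial. For $\gamma\in\mathcal E$, each function $s\mapsto\mathbf c_t^\top\boldsymbol\xi_t(\gamma(s))$ is a nonnegative trigonometric polynomial of degree at most $q$. Lemma 2 gives
$$|f(\gamma(-ir))|\le\cosh^T(qr)\prod_{t=1}^T\mathbf c_t^\top\boldsymbol\xi_t^r(\gamma).$$
Integrating against $\sigma$ and using Lemma 1 and (2), we get
$$G_T(\theta)^T\le\coth^d(r/2)\,\cosh^T(qr)\,G_T(AA)^T\qquad(\theta\in\Theta).$$
This proves (5). Bound (6) follows from
$$\ln\cosh x\le\min\{x,x^2/2\}\quad(x\ge0),\qquad \coth^2(r/2)\le1+4/r^2. \tag{18}$$

For (7), run the AA on the disjoint union of the smoothed pools with $r_j=2^{1-j}/q$, $j\ge1$. Give the $j$-th pool the measure $\sigma/(j(j+1))$. By (2), for every $j$ the regret is at most (5) at $r_j$ plus $\ln(j(j+1))$. Given $T\ge d$, take the least $j$ with $4^{j-1}\ge T/d$. Then
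$$Tq^2r_j^2\le d,\qquad 4/r_j^2\le16q^2T/d,\qquad j\le2+\log_4(T/d),$$
and (18) gives (7). ∎

### A lower-bound lemma.

Both remaining theorems use Shtarkov's argument [18] in the following form.

**Lemma 3.** *Let $\mathbf g_1,\dots,\mathbf g_N$ be positive multiples of elements of $\Omega$ with $\sum_l\mathbf g_l^\top\mathbf x\le1$ on $X$, and let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_T$ be fixed. If DM guarantees regret $R$ at horizon $T$, then*
$$e^R\ge S:=\sum_{\omega\in\{1,\dots,N\}^T}\ \sup_{\theta\in\Theta}\ \prod_{t=1}^T\mathbf g_{\omega_t}^\top\boldsymbol\xi_t(\theta).$$

*Proof.* Let Reality play the elements of $\Omega$ indexed by $\omega$. Rescaling (1) gives
$$\prod_t\mathbf g_{\omega_t}^\top\mathbf x_t\ge e^{-R}\sup_\theta\prod_t\mathbf g_{\omega_t}^\top\boldsymbol\xi_t(\theta).$$
The decision $\mathbf x_t$ depends only on $\omega_1,\dots,\omega_{t-1}$. Summing successively over $\omega_T,\dots,\omega_1$ shows that the left sides add up to at most $1$. ∎

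### Proof of Theorem 2.

Put $\Lambda=q\min\{T/d,\sqrt{T/d}\}$. When $qT\ge d$, we have $\Lambda\ge1$, $m=d$ and $H=d\ln\Lambda$.

*Upper bound.* If $qT\ge d$, take $r=1/\Lambda$. By (18), expression (5) is at most $d+\frac d2\ln(5\Lambda^2)\le H+2d$. If $qT\le d$, take $e^r=1+d/m$, so that $\coth(r/2)=1+2m/d$. Then (5) is at most $m\ln(1+d/m)+2m\le H+3m$.

*Lower bound.* Let $X$ be a standard simplex of sufficiently large dimension, and let $\Omega$ consist of the unit vectors, which serve as the $\mathbf g_l$ of Lemma 3. A recommendation is then a finite family of polynomials that are nonnegative on $\Theta$ and sum to one, padded with zeros. Call such a family a *test*.

The sum $S$ is defined for any list of tests, and it has two evident properties. It is multiplicative over lists that use different factors of a product set $\Theta$. It is unchanged if several tests are merged into one by forming all products, in which case their degrees add. Unused stages receive the test $\{1\}$, and unused coordinates of $\theta$ are ignored.

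*(a) All $T$.* Let $b=\lfloor d/m\rfloor\ge1$, and take a product of $m$ simplices of dimension $b$. The barycentric coordinates of each factor form a test of degree one with $S=b+1$. Since $m\le qT$, these tests can be merged into at most $T$ tests of degree at most $q$. Hence $V\ge m\ln(b+1)$. This is always at least $m\ln2$, and it is at least $H$ when $qT\le d$.

In the other two cases we take $\Theta=[-1,1]^d$ and use the Fejér kernel
$$K(s)=\sum_{|l|<\ell}\Big(1-\frac{|l|}\ell\Big)e^{ils}=\frac{\sin^2(\ell s/2)}{\ell\sin^2(s/2)}.$$
For $j=1,\dots,\ell$, let $s_j=(j-\frac12)\pi/\ell$ and
$$h_j(\cos s)=\frac{K(s-s_j)+K(s+s_j)}{2\ell}.$$
The $2\ell$ points $\pm s_j$ are equally spaced on the circle, so the $h_j$ form a test on $[-1,1]$ of degree at most $\ell-1$. We have $h_j(\cos s_j)\ge\frac12$. Since $K(s)\ge8\ell/\pi^2$ for $|s|\le\pi/(2\ell)$, we also have $h_j\ge4/\pi^2$ on
$$I_j=\{\cos s:(j-1)\pi/\ell\le s\le j\pi/\ell\}.$$

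*(b) $d/q\le T\le d$.* Let $g=\lceil d/T\rceil\le2d/T$ and $\ell=\lfloor q/g\rfloor+1\ge\Lambda/2$. Apply the Fejér test to each coordinate, merging at most $g$ tests per stage. The degree is at most $g(\ell-1)\le q$, and
$$S\ge(\ell/2)^d\ge(\Lambda/4)^d\ge e^{H-2d}.$$

*(c) $T\ge d$.* Give each coordinate $M+1=\lfloor T/d\rfloor\ge T/(2d)$ stages. In the first, use the Fejér test with $\ell=q$. In the other $M$, use the test $(1\pm\cos qs)/2$, which has degree $q$ in $\cos s$. On each $I_j$, the function $(1+\cos qs)/2$ takes every value in $[0,1]$. One coordinate therefore contributes at least
$$\frac{4q}{\pi^2}\sum_{l=0}^M\pi_l,\qquad \pi_l=\max_{0\le x\le1}\binom Ml x^l(1-x)^{M-l}.$$

For $M\ge1$, the number $\pi_l$ is the largest atom of the binomial law with parameters $M$ and $l/M$. Adding an independent uniform variable on $[0,1]$ produces a density bounded by $\pi_l$, with variance at most $M/4+1/12$. Any density bounded by $\pi_l$ has variance at least $1/(12\pi_l^2)$. Hence $\pi_l\ge(3M+1)^{-1/2}$, which also holds for $M=0$. Consequently,
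$$S\ge\Big(\frac{4q}{\pi^2}\sqrt{\frac{M+1}3}\Big)^d\ge\Big(\frac{4\Lambda}{\pi^2\sqrt6}\Big)^d\ge e^{H-2d}.\qquad∎$$

### Proof of Proposition 1.

Let $\mathbf c_t=(1,0)$ and $\boldsymbol\xi_t=(h_t,1-h_t)$, where $h_t(\theta)=(\theta-\tau_t)^2/4$ and the points $\tau_t\in[-1,1]$ are to be chosen. Put $f=\prod_{t=1}^Th_t$. By (2), $G_T(AA)^T=\int f\,d\mathsf P_0$.

If $\mathsf P_0$ is supported on at most $T$ points, let the $\tau_t$ include all of them. Then the AA earns zero, while $\max f>0$.

Otherwise, take the Gauss quadrature rule for $\mathsf P_0$ with $T+1$ distinct nodes $\tau_0,\dots,\tau_T\in[-1,1]$. Its weights are positive and sum to one, and it is exact up to degree $2T+1$. Number the nodes so that $\tau_0$ has the smallest weight. Since $f$ has degree $2T$ and vanishes at the other nodes, $\int f\,d\mathsf P_0\le f(\tau_0)/(T+1)$. As $f(\tau_0)>0$, the claim follows. ∎

### Proof of Theorem 3.

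*Upper bound.* We use the following theorem of Cover and Ordentlich [8]. For any $\mathbf a_1,\dots,\mathbf a_T\in\mathbb R^N_+$, the mean of $\prod_t\mathbf a_t^\top\mathbf w$ over $\mathbf w\sim\text{Dirichlet}(\frac12,\dots,\frac12)$ is at least its maximum over the simplex divided by $2(T+1)^{(N-1)/2}$.

Let $\mathbf C$ have rows $\mathbf c_1,\dots,\mathbf c_T$, and let $\mathbf y^*$ maximize $\prod_ty_t$ over $\mathbf CX$. We may assume that the maximum is positive. The first-order optimality condition says that $\mathbf y^*\in F(\mathbf C,\boldsymbol\lambda)$ for $\lambda_t=1/y_t^*$.

This face has dimension at most $\kappa$, and each of its vertices is the image of a vertex of $X$. By Carathéodory's theorem, some best fixed solution lies in the convex hull of a set $J$ of at most $\kappa+1$ vertices of $X$. The prior selects $J$ with probability
$$\frac{k^{-|J|}}{(1+1/k)^k-1}\ge\frac1{2k^{\kappa+1}}.$$
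Apply the quoted theorem to the vectors $\mathbf a_t=(\mathbf c_t^\top\mathbf x)_{\mathbf x\in J}$. Together with (2), it gives
$$G_T(AA)^T\ge\frac{\max_{\theta\in X}G_T(\theta)^T}{4k^{\kappa+1}(T+1)^{\kappa/2}},$$
which is (8).

*Lower bound.* Repeating a cost vector that does not vanish identically on $X$ shows that $V_T\ge0$. This settles the case $\kappa=0$.

For $\kappa\ge1$ we use a packing argument in the manner of Rissanen [16]. Choose $\mathbf C$, with rows $\mathbf c^1,\dots,\mathbf c^N$, and $\boldsymbol\lambda$ so that $F=F(\mathbf C,\boldsymbol\lambda)$ has dimension $\kappa$. The maximum of $\boldsymbol\lambda^\top\mathbf y$ over $\mathbf CX$ is positive, since otherwise $\mathbf CX=\{0\}$. Scale $\boldsymbol\lambda$ so that this maximum is $1$. The vectors $\mathbf g_l=\lambda_l\mathbf c^l$ then satisfy the hypothesis of Lemma 3.

The set $\{(\lambda_ly_l)_l:\mathbf y\in F\}$ is a $\kappa$-dimensional polytope of probability vectors, each of the form $(\mathbf g_l^\top\mathbf x)_l$ with $\mathbf x\in X$. By comparing volumes, it contains at least $\beta T^{\kappa/2}$ points at pairwise Euclidean distances greater than $4/\sqrt T$, where $\beta>0$ does not depend on $T$.

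Let $\mathbf p$ be one of these points, and draw $\omega_1,\dots,\omega_T$ independently from $\mathbf p$. The empirical distribution $\hat{\mathbf p}$ satisfies $\mathbb E|\hat{\mathbf p}-\mathbf p|^2\le1/T$. Hence the set $A_{\mathbf p}$ of sequences with $|\hat{\mathbf p}-\mathbf p|\le2/\sqrt T$ has probability at least $3/4$. The sets $A_{\mathbf p}$ are disjoint, so
$$S\ge\sum_{\mathbf p}\ \sum_{\omega\in A_{\mathbf p}}\ \prod_tp_{\omega_t}\ge\tfrac34\beta\,T^{\kappa/2}.$$
Lemma 3 completes the proof. ∎
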